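# High-Dimensional Sparse Fourier Algorithms for Noisy Data on a Fraction of the Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse Fourier algorithm of Choi, Christlieb and Wang takes noisy samples from a whole period of a $d$-variate signal. We treat data that cover only a fraction $1/q$ of the period in each coordinate, so that the frequencies lie in $\frac1q\mathbb Z^d\cap[-N/2,N/2)^d$ and the modes are far from orthogonal. Let the integer $q\ge2$ be fixed, and let the function and the noise variance be bounded. We give a randomized algorithm that finds a frequency whose Fourier value is within $\epsilon$ of the largest in modulus. It uses $\widetilde O(d\log N\,\epsilon^{-4})$ nonadaptive samples and $\widetilde O(d\log N)\,(q/\epsilon)^{O(q^2\log q)}$ operations, on the cube or on a given regular grid. No sparsity or further separation is assumed. As a consequence, the best approximation with bounded coefficient $\ell_1$ norm is computed to accuracy $\epsilon$, with $O(\epsilon^{-2})$ modes, in polynomial time. The main ingredient is a dimension-free bound on the number of spectral peaks. It also reduces agnostic tomography of discrete classes of product states, with constant alphabet size and gap, from quasi-polynomial to polynomial time. When $q$ is part of the input, the maximization problem is NP-hard.

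## 1 Introduction

Many large data sets are described well by a few Fourier modes, and sparse Fourier algorithms find these modes without computing a full transform. In one dimension, $s$ modes of bandwidth $N$ can be found in $O(s\log N\log(N/s))$ time [1], and the multiscale method of [2] has the same average-case runtime under Gaussian noise.

In $d$ dimensions, Choi, Christlieb and Wang [3] recover the frequency vectors entry by entry. Their average-case runtime is $\Theta(sd\log s\log N)$, provided that certain collisions do not occur. Dimension-incremental and rank-1 lattice methods [4, 5] handle more general signals, [6] treats bounded orthonormal product bases, and [7] treats discrete data in every dimension.

All of these methods need the modes to be orthogonal on the sampling domain. The authors of [3] point out that in practice one cannot always sample where one likes. Suppose that the data cover only $1/q$ of the period in each coordinate, a set of relative volume $q^{-d}$. After rescaling this set to $[0,1)^d$, the frequencies lie in $\frac1q\mathbb Z^d$. The same frequencies arise when a non-periodic array is zero-padded by the factor $q$.

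Two obstacles appear already for $q=2$. First, every Fourier coefficient of the single mode with frequency $(\frac12,\dots,\frac12)$ has modulus at most $(2/\pi)^d$, so there is no sparsity in the usual basis. Second, the constant function has correlation at least $\epsilon$ with $d^{\Omega(\log(1/\epsilon))}$ half-integer modes when $d$ is large. Hence the large values cannot be listed as in the Goldreich–Levin and Kushilevitz–Mansour algorithms [8, 9].

Non-orthogonal modes without a frequency gap can be handled in one dimension [10, 11]. For frequencies on a lattice, [12] reduces signal estimation to frequency estimation. The multivariate algorithm of [13] is exponential in $d$. The polynomial-time algorithms of [14, 15] need a window that is long compared with the inverse frequency gap.

The closest earlier results concern quantum states. Suppose that each of $d$ sites has at most $B$ admissible states, with pairwise overlaps at most $1-\delta$. Then the best product of admissible states can be found to accuracy $\epsilon$ in time $(dB)^{O(\log(1/\epsilon)/\delta)}$ [16, Theorem 1.4]. The related bounds in [17, 18] are also quasi-polynomial. For unrestricted product states the problem is fixed-parameter tractable [19], and it is NP-hard at inverse-polynomial accuracy [16].

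In this paper we solve the problem in polynomial time for every fixed $q$, with nearly linear dependence on $d$. We build frequency vectors entry by entry, as in [3]. A partial vector is kept only if it is a *peak*, meaning that it is nearly the best one for some linear test on the remaining variables. Our results are as follows.

- The number of peaks is polynomial in $1/\epsilon$ and independent of $d$ and $N$ (Theorem 1).
- The largest Fourier value of any bounded function is found to accuracy $\epsilon$ in time $\widetilde O(d\log N)\,(q/\epsilon)^{O(q^2\log q)}$ (Theorem 2).
- Least squares with an $\ell_1$ constraint over all $(qN)^d$ modes is solved to accuracy $\epsilon$ at a cost of the same form, and the output is a short list of modes (Theorem 3).
- For constant $B$ and $\delta$, the quantum problem above is solved in polynomial time (Corollary 2).

Section 2 fixes the setting and the noise model. Section 3 defines peaks and counts them. Section 4 gives the algorithm and its complexity. Section 5 shows that the dependence on $q$ cannot be removed, and Section 6 concludes.

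## 2 Preliminaries

### 2.1 Notation and Review

Write $e(t)=e^{2\pi it}$. Logarithms are natural, and inner products are linear in the first argument. Let $q,N\ge2$ be integers. The domain $D$ is either the *cube* $[0,1)^d$ or the *grid* $\{0,\frac1N,\dots,\frac{N-1}N\}^d$, with the uniform probability measure. Put
$$W=\tfrac1q\mathbb Z\cap[-N/2,N/2),\qquad \hat f(w)=\mathbb E_{x\in D}\,f(x)e(-w\cdot x)\quad(w\in W^d).$$
On the grid, $\hat f$ is the zero-padded DFT of size $(qN)^d$.

Section 3 uses only the following structure. For $1\le i\le d$, let $H_i$ be a Hilbert space containing unit vectors $\varphi_{i,v}$ indexed by a finite set $W_i$. Assume that, for some $0<\delta\le\frac12$ and $B\ge1$,
$$|\langle\varphi_{i,v},\varphi_{i,v'}\rangle|\le1-\delta\quad(v\ne v'),\qquad \sum_{v\in W_i}|\langle z,\varphi_{i,v}\rangle|^2\le B\|z\|^2\quad(z\in H_i).\tag{2.1}$$

Let $H_{d+1}$ be one more Hilbert space, and let $\Psi\in H_1\otimes\dots\otimes H_{d+1}$ satisfy $\|\Psi\|\le1$. For $w\in W_{\le k}:=W_1\times\dots\times W_k$, put $\varphi_w=\bigotimes_{i\le k}\varphi_{i,w_i}$. Let
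$$V_k(w)=\langle\Psi,\varphi_w\rangle\in H_{k+1}\otimes\dots\otimes H_{d+1}$$
be the inner product taken in the first $k$ factors only. The *energy* $E_i(v)$ is the squared norm of the inner product of $\Psi$ with $\varphi_{i,v}$, taken in the $i$-th factor only. A partial inner product with a unit vector never increases the norm.

In the Fourier case $\Psi=f$, $H_{d+1}=\mathbb C$, $W_i=W$ and $\varphi_{i,v}=e(vx_i)$, so that $V_d(w)=\hat f(w)$.

**Lemma 1.** *On both domains, (2.1) holds with $B=q$ and $\delta=1/(2q^2)$.*

*Proof.* The set $W$ splits into $q$ classes modulo $\mathbb Z$, and each class gives an orthonormal system. Hence we may take $B=q$.

Let $\Delta=|v-v'|\ge1/q$ and $\alpha=\mathbb E\,e(\Delta x_1)$. On the grid we may replace $\Delta$ by $N-\Delta$, and so assume $\Delta\le N/2$. If $\Delta\le\frac12$, then for an independent copy $x_1'$ of $x_1$,
$$1-|\alpha|^2=2\,\mathbb E\sin^2\big(\pi\Delta(x_1-x_1')\big)\ge8\Delta^2\,\mathbb E(x_1-x_1')^2\ge\Delta^2 .$$
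If $\Delta\ge\frac12$, then $|\alpha|\le2/\pi$ on the cube, and $|\alpha|\le(N\sin\frac{\pi}{2N})^{-1}\le2^{-1/2}$ on the grid. In all cases $|\alpha|^2\le1-q^{-2}$. ∎

### 2.2 Noise Model

A sample at $x\in D$ returns $r(x)=f(x)+n$. The noise terms of different samples are independent, with mean zero and variance at most $\sigma^2$. This includes the Gaussian model of [3]. The bounded measurable function $f$ is arbitrary. Systematic errors, and errors already stored in a given array, are regarded as part of $f$.

If $\|f\|_\infty^2+\sigma^2\le1$, then a product $r(x)\overline{r(x')}$ of two samples has mean $f(x)\overline{f(x')}$ and second moment at most $1$. We estimate every expectation by the median of means, applied to real and imaginary parts. For a variable with second moment at most $1$, this gives error at most $\xi$ with probability $1-\beta'$ from $O(\xi^{-2}\log(1/\beta'))$ independent copies.

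Runtime counts real arithmetic operations, including rounding, square roots and exponentials. As in [3], it excludes the time spent evaluating $f$. Apart from the random base points, each sampling point is specified by changing one coordinate of a stored point.

## 3 Peak Method

### 3.1 Description of Frequency Entry Selection

Let $0<\epsilon\le1$ and $0\le\eta<1$. We call $w\in W_{\le k}$ an *$(\epsilon,\eta)$-peak* if there is a linear functional $u$ such that
$$\|u\|\le1/\epsilon,\qquad |u(V_k(w'))|\le1\ \text{ for all }w'\in W_{\le k},\qquad |u(V_k(w))|\ge1-\eta.\tag{3.1}$$
Let $P_k(\epsilon,\eta)$ be the set of these $w$. Peaks with $\eta=0$ are called *exact*.

If $w$ maximizes $\|V_d(w)\|$ and the maximum is at least $\epsilon$, then $w$ is an exact peak. Indeed, one can take $u=\langle\cdot,V_d(w)\rangle/\|V_d(w)\|^2$.

Peaks can be recognized within a short candidate list $\mathcal C\subset W_{\le k}$. For $w\in\mathcal C$ define
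$$\gamma_{\mathcal C}(w)=\min_{\lambda\in\mathbb C^{\mathcal C}}\Big\{\|\lambda\|_1+\frac1\epsilon\Big\|V_k(w)-\sum_{w'\in\mathcal C}\lambda_{w'}V_k(w')\Big\|\Big\}.\tag{3.2}$$
Taking $\lambda$ to be the indicator $1_w$ of $w$ shows that $\gamma_{\mathcal C}(w)\le1$. Discarding the candidates with small $\gamma_{\mathcal C}$ resembles the removal of dominated vectors in dynamic programming [20].

**Lemma 2.** *Let $1\le k\le d$.*

*(i) If $w\in P_k(\epsilon,0)$, then $(w_1,\dots,w_{k-1})\in P_{k-1}(\epsilon,0)$ and $E_k(w_k)\ge\epsilon^2$.*

*(ii) If $\mathcal C\supset P_k(\epsilon,0)$ and $w\in\mathcal C$, then $\gamma_{\mathcal C}(w)\ge1-\eta$ if and only if $w\in P_k(\epsilon,\eta)$.*

*Proof.* (i) Compose $u$ with the inner product against $\varphi_{k,w_k}$ in the $k$-th factor. The resulting functional has norm at most $1/\epsilon$ and maps $V_{k-1}(w')$ to $u(V_k(w',w_k))$. This proves the first claim. Also $E_k(w_k)\ge\|V_k(w)\|^2\ge\epsilon^2$.

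(ii) On the span of the vectors $V_k(w')$, $w'\in\mathcal C$, the expression (3.2) is the infimal convolution of two norms. Its dual unit ball is the intersection of their dual unit balls. Therefore
$$\gamma_{\mathcal C}(w)=\max\big\{|u(V_k(w))|:\ \|u\|\le1/\epsilon,\ \ |u(V_k(w'))|\le1\text{ for all }w'\in\mathcal C\big\}.$$
It suffices to show that every $u$ admitted here satisfies $M:=\max_{w'\in W_{\le k}}|u(V_k(w'))|\le1$. If $M>1$, the functional $u/M$ shows that the maximizing $w'$ is an exact peak. Then $w'\in\mathcal C$, which forces $M\le1$. ∎

### 3.2 Analysis of the Peak Method

By Lemma 2, the exact peaks can be followed from one coordinate to the next while only approximate peaks are stored. The next theorem bounds their number.

**Theorem 1.** *Assume (2.1) and $\|\Psi\|\le1$. There is an absolute constant $C$ such that, for all $k\le d$ and $0<\epsilon\le1$,*
$$|P_k(\epsilon,\delta/8)|\le\Lambda:=(\epsilon\delta)^{-C\delta^{-1}\log(2B/\delta)}.$$
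*In the Fourier case $\Lambda=(q/\epsilon)^{O(q^2\log q)}$.*

We will see that each peak differs from one of a few centers on a set $J$ of logarithmic size. Counting all such sets would give a quasi-polynomial bound. The next two lemmas show that only polynomially many sets can occur. We write $x^S=\prod_{i\in S}x_i$ and $y(S)=\sum_{i\in S}y_i$.

**Lemma 3.** *Let $0<\delta\le\frac12$, and let $F$ be a complex multilinear polynomial in $(x_i)_{i\in J}$ such that*
$$|F(1,\dots,1)|\ge1-\frac\delta2,\qquad |F(x)|\le\prod_{i\in J}\big(1-\delta(1-x_i)\big)\quad\text{on }[0,1]^J.$$
*For any weights $y_i\ge0$, some monomial $x^S$ with nonzero coefficient in $F$ satisfies $y(S)\ge\frac{\delta}{33}\,y(J)$.*

*Proof.* Let $Y$ be the largest value of $y(S)$ over the monomials of $F$. Every variable occurs in $F$, since changing it from $1$ to $0$ at the point $(1,\dots,1)$ lowers $|F|$ to at most $1-\delta$. Hence $y_i\le Y$ for all $i$.

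Number the elements of $J$ as $1,\dots,|J|$ in order of decreasing weight. Put $\ell_j=2^j\lceil8/\delta\rceil$, and let $J_j$ be the set of integers in $(\ell_j,2\ell_j]$. We use those $j\ge0$ for which $2\ell_j\le|J|$. Set all variables in $J_j$ equal to $\zeta_j$, and set the remaining variables equal to $1$. This gives a polynomial $p$ with
$$|p(\zeta)|\le\prod_j\big(1-\delta(1-\zeta_j)\big)^{\ell_j}\qquad(0\le\zeta_j\le1).\tag{3.3}$$

Let $n_j=\lfloor\delta\ell_j/8\rfloor$. Let $Q_j$ be the functional that interpolates in $\zeta_j$ at the $n_j+1$ Chebyshev extremal points of $[0,\frac12]$ and evaluates the interpolant at $1$. If $n_j=0$, use the single node $0$. The Lagrange basis polynomials alternate in sign at $1$. Thus the absolute weights of $Q_j$ sum to $T_{n_j}(3)\le6^{n_j}\le e^{\delta\ell_j/4}$, where $T_n$ is the Chebyshev polynomial. At the nodes, the $j$-th factor in (3.3) is at most $e^{-\delta\ell_j/2}$.

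Let $I_j$ denote evaluation at $\zeta_j=1$. Expanding the tensor product and using (3.3), we obtain
$$\Big|\bigotimes_j(I_j-Q_j)\,p\Big|\ge|p(1,\dots,1)|-\Big(\prod_j\big(1+e^{-\delta\ell_j/4}\big)-1\Big)\ge\frac34-\Big(\exp\sum_{j\ge0}e^{-2^{j+1}}-1\Big)>0.$$
The functional $I_j-Q_j$ annihilates polynomials of degree at most $n_j$. Hence $F$ has a monomial $x^S$ with $|S\cap J_j|>\delta\ell_j/8$ for all $j$ simultaneously.

There are at most $2\ell_j$ indices in $(2\ell_j,4\ell_j]$, and none is heavier than any index in $J_j$. Their total weight is therefore at most $\frac{16}\delta\,y(S\cap J_j)$. These intervals cover all indices above $2\ell_0$. The indices up to $2\ell_0$ have total weight at most $2\ell_0Y\le\frac{17}\delta Y$. Thus $y(J)\le\frac{33}\delta Y$. ∎

The second lemma is a version of the inequalities of Shearer [21] and Friedgut–Kahn [22]. We include a proof of the form we need.

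**Lemma 4.** *Let $\mathcal J$ be a nonempty family of $\ell$-element subsets of $\{1,\dots,k\}$, and let $\mathcal H$ be a family of sets of size at most $b$. Suppose that for every $J\in\mathcal J$ and all weights $y\ge0$ on $J$, some $S\in\mathcal H$ with $S\subset J$ has $y(S)\ge y(J)/\nu$. If an $\ell$-element set has at most $R$ subsets of size at most $b$, then $|\mathcal J|\le(R|\mathcal H|)^\nu$.*

*Proof.* List a uniformly random member of $\mathcal J$ in increasing order. For $J=\{j_1<\dots<j_\ell\}\in\mathcal J$, let $\pi_a(J)$ be the conditional probability that entry $a$ is $j_a$, given that the earlier entries are $j_1,\dots,j_{a-1}$. Then $\prod_a\pi_a(J)=|\mathcal J|^{-1}$.

Apply the hypothesis with $y_{j_a}=-\log\pi_a(J)$. It assigns to $J$ a set $S\in\mathcal H$, occupying a set $I$ of positions in $J$, such that
$$\prod_{a\notin I}\pi_a(J)\ge|\mathcal J|^{-1+1/\nu}.\tag{3.4}$$

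Fix $(S,I)$ and consider the following procedure. It writes the elements of $S$ in the positions $I$, and draws each other entry from its conditional law given the earlier entries. It stops if the earlier entries do not begin a member of $\mathcal J$. For each $J$ assigned to $(S,I)$, the left side of (3.4) is the probability that this procedure produces $J$. So at most $|\mathcal J|^{1-1/\nu}$ sets are assigned to $(S,I)$. There are at most $R|\mathcal H|$ pairs $(S,I)$, and the claim follows. ∎

*Proof of Theorem 1.* Replacing $\epsilon$ by $\epsilon\delta$ enlarges the set of peaks, so we may assume $\epsilon\le\delta$. Put
$$\eta=\delta/8,\qquad\kappa=\epsilon^2/8\le\eta/2,\qquad t=\log(1/\kappa),\qquad L=t/\delta.$$
We show that the number of peaks is at most $\exp O(L\log(2B/\delta))$.

*Step 1: centers.* Choose a maximal set $\mathcal Z$ of peaks such that $|\langle\varphi_c,\varphi_{c'}\rangle|<\kappa$ for distinct $c,c'\in\mathcal Z$. A cover of this kind is also used in [16]. Every peak has $\|V_k(w)\|\ge\epsilon/2$, and the Gram matrix of $(\varphi_c)_{c\in\mathcal Z}$ has norm at most $1+\kappa|\mathcal Z|$. Hence
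$$2\kappa|\mathcal Z|\le\sum_{c\in\mathcal Z}\|V_k(c)\|^2\le1+\kappa|\mathcal Z|,$$
and $|\mathcal Z|\le1/\kappa$.

By maximality, we can assign to each peak $w$ a center $c\in\mathcal Z$ with $|\langle\varphi_w,\varphi_c\rangle|\ge\kappa$. Let $J=\{i:w_i\ne c_i\}$ and $\alpha_i=\langle\varphi_{i,w_i},\varphi_{i,c_i}\rangle$. Then
$$\prod_{i\in J}|\alpha_i|\ge\kappa,\qquad|J|\le L,\qquad\sum_{i\in J}(1-|\alpha_i|^2)\le2t.\tag{3.5}$$
For fixed $c$ and $J$, the sum of $|\langle\varphi_w,\varphi_c\rangle|^2$ over all corresponding $w$ is at most $B^{|J|}$, by (2.1). So each pair $(c,J)$ accounts for at most $B^L\kappa^{-2}$ peaks. It remains to count the sets $J$ for a fixed center $c$.

*Step 2: heavy sets.* For $S\subset\{1,\dots,k\}$, let $\Pi_S$ project the $i$-th factor onto $\varphi_{i,c_i}^\perp$ if $i\in S$, and onto $\mathbb C\varphi_{i,c_i}$ for the other $i\le k$. These projections are mutually orthogonal and sum to the identity.

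A set of size at most $L$ has at most $\delta^{-10t}(1+\delta)^L\le R:=\delta^{-10t}e^t$ subsets of size at most $10t$. Call $S$ *heavy* if
$$|S|\le10t\qquad\text{and}\qquad\|\Pi_S\Psi\|\ge\kappa^3R^{-1/2}.$$
The family $\mathcal H$ of heavy sets has at most $R\kappa^{-6}$ members. It depends on the center but not on the peak.

*Step 3: a polynomial for each peak.* Let $w$ be a peak assigned to $c$, with $u$ as in (3.1). For $x\in[0,1]^J$, let $\varphi(x)$ be the tensor product whose $i$-th factor is $x_i\varphi_{i,w_i}+(1-x_i)\alpha_i\varphi_{i,c_i}$ for $i\in J$, and $\varphi_{i,c_i}$ otherwise. Then $\varphi(x)=\sum_{S\subset J}x^S\,\Pi_S\varphi_w$. Define
$$G(x)=u\big(\langle\Psi,\varphi(x)\rangle\big)=\sum_{S\subset J}g_Sx^S,\qquad g_S=u\big(\langle\Pi_S\Psi,\Pi_S\varphi_w\rangle\big).$$
Expanding $\varphi(x)$ instead in the vectors $\varphi_{w'}$ with $w'_i\in\{w_i,c_i\}$, we get from (3.1)
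$$|G(1,\dots,1)|\ge1-\eta,\qquad|G(x)|\le\Theta(x):=\prod_{i\in J}\big(x_i+|\alpha_i|(1-x_i)\big).$$
By (3.5) and (2.1), we have $\kappa\le\Theta(x)\le\prod_{i\in J}(1-\delta(1-x_i))$.

We now discard the terms that are not heavy. Put
$$p_S=\|\Pi_S\varphi_w\|^2=\prod_{i\in S}(1-|\alpha_i|^2)\prod_{i\in J\setminus S}|\alpha_i|^2 .$$
Then $|g_S|\le\kappa^{-1}\|\Pi_S\Psi\|\sqrt{p_S}$ and $\sum_Sp_S=1$. By (3.5),
$$\sum_Sp_Se^{|S|}=\prod_{i\in J}\big(1+(e-1)(1-|\alpha_i|^2)\big)\le e^{4t},$$
so $\sum_{|S|>10t}p_S\le\kappa^6$. By Cauchy–Schwarz, the sets with $|S|>10t$ contribute at most $\kappa^2$ to $\sum_S|g_S|$. There are at most $R$ other non-heavy subsets of $J$, and they contribute at most $\kappa^{-1}\cdot\kappa^3R^{-1/2}\cdot R^{1/2}=\kappa^2$.

Let $G_0$ be the sum of the heavy terms of $G$. On $[0,1]^J$ we have shown that $|G-G_0|\le2\kappa^2\le\eta\,\Theta$. Since $(1-2\eta)/(1+\eta)\ge1-\delta/2$, the polynomial $F=G_0/(1+\eta)$ satisfies the assumptions of Lemma 3.

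*Step 4: counting.* By Lemma 3, for any weights on $J$ there is a heavy set $S\subset J$ carrying at least a fraction $\delta/33$ of the weight. Apply Lemma 4 with $\nu=33/\delta$, separately for each size of $J$. Together with Step 1, this gives
$$|P_k(\epsilon,\eta)|\le\kappa^{-1}\cdot(L+1)\big(R^2\kappa^{-6}\big)^{33/\delta}\cdot B^L\kappa^{-2}=\exp O\big(L\log(2B/\delta)\big).\qquad∎$$

## 4 Algorithm

We return to the Fourier case. Assume $\|f\|_\infty^2+\sigma^2\le1$, and let $\beta$ be the permitted failure probability. Put $\eta=\delta/8=1/(16q^2)$ and $\xi=(\epsilon\eta)^2/200$. We draw $m$ independent pairs $(x^{(a)},x'^{(a)})$ of independent uniform points of $D$, where
$$m=\Big\lceil C_1\,\xi^{-2}\log\frac{\Lambda\,q\,d\log N}{\epsilon\beta}\Big\rceil\tag{4.1}$$
and $C_1$ is a large absolute constant.

### 4.1 Multiscale Choice of Candidate Entries

For each $i$ we need a short list $U_i\subset W$ containing every $v$ with $E_i(v)\ge\epsilon^2$. We find it one bit at a time from geometrically varying shifts, following [9, 23].

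On the grid, extend $f$ to a step function of $x_i\in[0,1)$ by rounding $x_i$ down. This multiplies the energy at $v\in W$ by $\big(\sin(\pi v/N)/(\pi v/N)\big)^2\ge0.4$. On the cube, leave $f$ unchanged. In both cases, write $E_i'(v)$ for the resulting energy at a real $v$.

For $\theta\in\{0,\frac1q,\dots,\frac{q-1}q\}$, a level $1\le\ell\le\lceil\log_2N\rceil$ and a residue $b$ modulo $2^\ell$, define the *mass*
$$\mu_\ell(\theta,b)=\sum_{n\equiv b\ (\mathrm{mod}\ 2^\ell)}E_i'(\theta+n).$$
For fixed $\theta$ and $\ell$, the masses sum to at most $1$ by Parseval's identity. Let $x$ be uniform, with $x_i$ uniform in $[0,1)$. Obtain $\tilde x$ from $x$ by adding a uniformly random multiple of $2^{-\ell}$ to $x_i$, modulo $1$. Expanding $f(x)e(-\theta x_i)$ in a Fourier series in $x_i$ gives
$$\mu_\ell(\theta,b)=\mathbb E\Big[r(x)\,\overline{r(\tilde x)}\,e\big(-(\theta+b)(x_i-\tilde x_i)\big)\Big].\tag{4.2}$$

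For each $(i,\ell)$ we take $m$ such pairs, using $x^{(a)}$ for the coordinates other than $i$. Starting from the single class modulo $1$, we test the two refinements of each surviving class. A class survives if the real part of its estimated mass is at least $0.3\epsilon^2$. We let $U_i$ consist of the elements of $W$ in the surviving classes of the last level. Each such class contains at most one element of $W$.

Suppose that all estimates are accurate to $0.1\epsilon^2$. Then classes of mass at least $0.4\epsilon^2$ survive, and every survivor has mass at least $0.2\epsilon^2$. Consequently
$$\{v:E_i(v)\ge\epsilon^2\}\subset U_i\subset U_i^*,\qquad|U_i^*|\le5q/\epsilon^2,\tag{4.3}$$
where $U_i^*$ is determined by $f$ alone.

### 4.2 Peak Detection Test

The quantity (3.2) depends only on the Gram matrix $K_{ww'}=\langle V_k(w),V_k(w')\rangle$. For independent uniform $x,x'\in D$,
$$K_{ww'}=\mathbb E\Big[r(x)\,\overline{r(x'_{\le k},x_{>k})}\;e\big(w'\cdot x'_{\le k}-w\cdot x_{\le k}\big)\Big].\tag{4.4}$$
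Thus it is enough to sample along the $m$ paths that lead from $x^{(a)}$ to $x'^{(a)}$ by changing one coordinate at a time.

Suppose that all entries are estimated to within $\xi$. We first find a positive semidefinite matrix $\widetilde K$ within $2\xi$ of the estimate in every entry. This convex problem contains the ball of Hermitian matrices of operator-norm radius $\xi/2$ around $K+\frac\xi2I$. We then compute the minimum (3.2), with $\widetilde K$ in place of $K$, to accuracy $\eta/4$, and call the result $\tilde\gamma(w)$. Both steps take time polynomial in $|\mathcal C|$ and $1/\xi$ by the ellipsoid method [24].

For both matrices, the minimum is attained with $\|\lambda\|_1\le1$. For such $\lambda$, the two quadratic forms at $1_w-\lambda$ differ by at most $2^2\cdot3\xi$. Hence
$$|\tilde\gamma(w)-\gamma_{\mathcal C}(w)|\le\frac{\sqrt{12\xi}}\epsilon+\frac\eta4\le\frac\eta2.\tag{4.5}$$

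### 4.3 Pseudocode

**Algorithm 1** (largest Fourier value)

1. Compute $U_1,\dots,U_d$ as in Section 4.1. Let $\mathcal L_0$ consist of the empty vector.
2. For $k=1,\dots,d$:
   - set $\mathcal C=\mathcal L_{k-1}\times U_k$;
   - compute $\tilde\gamma(w)$ for $w\in\mathcal C$ as in Section 4.2;
   - set $\mathcal L_k=\{w\in\mathcal C:\tilde\gamma(w)\ge1-\eta/2\}$.
3. For $w\in\mathcal L_d\cup\{0\}$, estimate $\hat f(w)$ from the values $r(x^{(a)})e(-w\cdot x^{(a)})$.
4. Return the $w$ whose estimate has the largest modulus, together with this estimate.

The algorithm reports failure if more than $5/\epsilon^2$ classes survive for some $(i,\theta,\ell)$, if some $|\mathcal L_k|$ exceeds $\Lambda$, or if no matrix $\widetilde K$ is found.

### 4.4 Runtime and Sampling Complexity

For $0<\epsilon,\beta\le\frac12$, write
$$X=d\log N\cdot\log\frac{d\log N}{\epsilon\beta}.$$

**Theorem 2.** *Let $q,N\ge2$ be integers, let $D$ be the cube or the grid, and suppose that $\|f\|_\infty^2+\sigma^2\le1$. With probability at least $1-\beta$, Algorithm 1 returns $w\in W^d$ and $z\in\mathbb C$ such that*
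$$|\hat f(w)|\ge\max_{w'\in W^d}|\hat f(w')|-\epsilon,\qquad|z-\hat f(w)|\le\epsilon/2 .$$
*It takes $O_q(X\epsilon^{-4})$ samples, at points chosen independently of $f$. Its runtime is $X\,(q/\epsilon)^{O(q^2\log q)}$.*

*Proof.* Consider the following quantities:

- the masses at level $1$, and the masses of the refinements of all classes of mass at least $0.2\epsilon^2$;
- the entries (4.4) for $w,w'\in P_{k-1}(\epsilon,\eta)\times U_k^*$, where for $k=1$ we use $U_1^*$;
- the values $\hat f(w)$ for $w\in P_d(\epsilon,\eta)\cup\{0\}$.

This collection is determined by $f$, so the reuse of samples between steps causes no difficulty. By Theorem 1, it has $O(d\log N\,(\Lambda q/\epsilon^2)^2)$ members. By (4.1) and a union bound, all of them are estimated to within $\xi$ with probability at least $1-\beta$. We assume this from now on, so that (4.3) holds.

We claim that
$$P_k(\epsilon,0)\subset\mathcal L_k\subset P_k(\epsilon,\eta)\qquad(1\le k\le d).$$
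Consider step $k$, assuming the claim for the earlier steps. By Lemma 2(i) and (4.3), the list $\mathcal C$ contains $P_k(\epsilon,0)$. All its Gram entries belong to the collection above, so (4.5) holds. Thus every candidate with $\gamma_{\mathcal C}=1$ is kept, and every kept candidate has $\gamma_{\mathcal C}\ge1-\eta$. Lemma 2(ii) now proves the claim. In particular, no failure is reported.

If $\max|\hat f|<\epsilon$, any $w$ satisfies the first inequality. Otherwise every maximizer is an exact peak and lies in $\mathcal L_d$. Both inequalities follow because $\xi\le\epsilon/2$.

Section 4.1 uses $O(md\log N)$ samples and $O(md\log N\cdot q/\epsilon^2)$ operations. Section 4.2 uses $m(d+1)$ samples. With each partial vector we store a pointer to its parent and its $2m$ phase factors in (4.4). Extending it by one entry then costs $O(m)$ operations. So each of the $d$ steps costs $m$ times a polynomial in $\Lambda q/\epsilon$. ∎

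We next use Algorithm 1 to compute sparse approximations. For $A>0$, let
$$\mathcal K_A=\Big\{\sum_{w\in W^d}a_w\,e(w\cdot x):\ \sum_w|a_w|\le A\Big\}.$$
Norms below are those of $L^2(D)$. The proof inserts Theorem 2 into the Frank–Wolfe iteration [25]. The number of modes obtained is of the order given by the Maurey–Jones–Barron existence argument [26].

**Theorem 3.** *Let $q,N,D$ be as in Theorem 2, and suppose that $\|f\|_\infty,\sigma,A\le1$. With probability at least $1-\beta$, one can compute the frequencies and coefficients of a function $h\in\mathcal K_A$ with at most $\lceil32A^2/\epsilon^2\rceil$ modes such that*
$$\|f-h\|^2\le\min_{g\in\mathcal K_A}\|f-g\|^2+\epsilon^2,\qquad\|h-g\|\le\|f-g\|+\epsilon\quad\text{for all }g\in\mathcal K_A.$$
*This takes $O_q(X\epsilon^{-10})$ nonadaptive samples and $X\,(q/\epsilon)^{O(q^2\log q)}$ operations.*

*Proof.* Let $h^*$ be the point of the compact convex set $\mathcal K_A$ nearest to $f$. Put $n_*=\lceil32A^2/\epsilon^2\rceil$, $\tau=\epsilon^2/8$ and $h_0=0$.

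For $0\le n<n_*$, let $f_n=f-h_n$. Apply Theorem 2 to $f_n/3$, with fresh samples, accuracy $\tau/3$ and failure probability $\beta/n_*$. Writing $M=\max_{W^d}|\hat f_n|$, we obtain $w$ and $z$ with $|\hat f_n(w)|\ge M-\tau$ and $|z-\hat f_n(w)|\le\tau/2$. Let $g_n=A\frac z{|z|}e(w\cdot x)$, with any unit phase if $z=0$. Then
$$\operatorname{Re}\langle f_n,g_n\rangle\ge A(M-2\tau)\ge\operatorname{Re}\langle f_n,h^*\rangle-2A\tau .$$

Set $h_{n+1}=(1-\theta_n)h_n+\theta_ng_n$ with $\theta_n=2/(n+2)$, and let $\Delta_n=\|f-h_n\|^2-\|f-h^*\|^2$. Convexity gives $2\operatorname{Re}\langle f_n,h^*-h_n\rangle\ge\Delta_n$. Expanding the square, we get
$$\Delta_{n+1}\le(1-\theta_n)\Delta_n+4A\tau\theta_n+4A^2\theta_n^2 .$$
By induction, $\Delta_n\le4A\tau+16A^2/(n+2)$ for $n\ge1$. So $h=h_{n_*}$ satisfies the first bound. The nearest-point property gives $\|h-h^*\|^2\le\Delta_{n_*}$ and $\|h^*-g\|\le\|f-g\|$, which proves the second.

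Samples of $f_n$ are obtained by subtracting $h_n$ from samples of $f$. The value of $h_n$ is updated in $O(n)$ operations when one coordinate changes. Summing the costs in Theorem 2 completes the proof. ∎

For the signals studied in [3], this has the following consequence.

**Corollary 1.** *Fix $q$. Let $F(x)=\sum_{j\le s}a_je(w_j\cdot x)$, with $|a_j|\le1$ and arbitrary $w_j\in\mathbb Z^d\cap[-N/2,N/2)^d$, and let $\sigma\le s$. Using noisy samples from $[0,1/q)^d$ only, one can find with probability $0.99$ a trigonometric polynomial with $O(s/\epsilon^2)$ modes whose root mean square distance from $F$ on this box is at most $\epsilon\sqrt s$. The runtime is $\widetilde O(d\log N)\,\mathrm{poly}(s/\epsilon)$.*

*Proof.* Apply Theorem 3 to $f(x)=F(x/q)/s$, with $A=1$ and accuracy $\epsilon/\sqrt s$. ∎

**Remark 1.** The returned frequencies need not be the $w_j$. Different sparse sums can be nearly equal on the box, so the guarantee concerns the function.

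The selection step uses only Gram matrices, and these can also be measured on a quantum state.

**Corollary 2.** *Let $\rho$ be a mixed state on $d$ sites of constant local dimension. For each site, suppose that a set of at most $B$ pure states is given, with pairwise overlaps at most $1-\delta$ in modulus, where $0<\delta\le\frac12$. With probability $0.99$, one can find a product of these states whose fidelity with $\rho$ is within $\epsilon$ of the largest possible. The number of copies and the runtime are $\mathrm{poly}(d)\,(\epsilon\delta)^{-O(\delta^{-1}\log(2B/\delta))}$.*

*Proof.* Condition (2.1) holds. Let $\Psi$ be a purification of $\rho$, and let $\rho_k$ be the state of the first $k$ sites. Then $K_{ww'}=\langle\varphi_w|\rho_k|\varphi_{w'}\rangle$, and $\|V_d(w)\|^2$ is the fidelity.

To measure $K_{ww'}$, choose product unitaries $O_w$ with $O_w|0\rangle=\varphi_w$. Prepare a control qubit in the state $|+\rangle$, and apply $O_w^*$ or $O_{w'}^*$ according to its value. Measure the Pauli operator $\sigma_x$ or $\sigma_y$ on the control, tensored with $|0\rangle\langle0|$ on the $k$ sites. Up to sign, the two expectations are the real and imaginary parts of $K_{ww'}$.

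Run step 2 of Algorithm 1 with $U_k=W_k$, $\eta=\delta/8$ and these estimates. Return the member of $\mathcal L_d$ with the largest estimated fidelity, or any admissible product if $\mathcal L_d$ is empty. If the best fidelity is below $\epsilon^2$, any answer is correct. Otherwise a maximizer is an exact peak, and the induction in the proof of Theorem 2 applies. ∎

The algorithm of [16] lists all products of high fidelity, and there can be quasi-polynomially many. Corollary 2 finds only a nearly best one.

## 5 Dependence on $q$

In this section we use the grid with $N=2$. Put $\chi_l(x)=e(x_l)\in\{\pm1\}$ and $\theta_l=\pi w_l/2$. Then
$$\mathbb E\,e(-w_lx_l)=e^{-i\theta_l}\cos\theta_l,\qquad\mathbb E\,\chi_l\,e(-w_lx_l)=ie^{-i\theta_l}\sin\theta_l.\tag{5.1}$$

### 5.1 Number of Peaks

The exponent $q^2\log q$ in Theorem 1 is optimal up to the logarithm. Let $d$ be large and $f=d^{-1/2}\sum_l\chi_l$, which has norm $1$. If $w$ has $q^2$ entries equal to $1/q$ and all others zero, then (5.1) gives
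$$|\hat f(w)|=\frac{q^2}{\sqrt d}\,\sin\frac\pi{2q}\,\cos^{q^2-1}\frac\pi{2q}\ \ge\ \epsilon:=\frac q{4\sqrt d}.$$

If $w$ has $k$ nonzero entries, then $|\hat f(w)|\le\sqrt{k/d}$, by projecting $f$ onto functions of these $k$ variables. By (5.1), also $|\hat f(w)|\le kd^{-1/2}\cos^{k-1}\frac\pi{2q}$. So a maximizer has $q^2/16\le k=O_q(1)$. Permuting its coordinates gives at least $\binom dk=\Omega_q(\epsilon^{-q^2/8})$ exact peaks.

### 5.2 Runtime Complexity

The next result adapts the connection with tensor norms used in [16] to Fourier modes. The cubic form in the proof is due to Nesterov [27].

**Theorem 4.** *On the grid with $N=2$, the guarantee of Theorem 2 with $\beta=1/3$ cannot be achieved in time $\mathrm{poly}(d,q,1/\epsilon)$ on a randomized Turing machine unless $\mathrm{NP}\subset\mathrm{BPP}$. This holds even for $\sigma=0$.*

*Proof.* Take a graph with $n$ vertices, nonempty edge set $\mathcal E$ and clique number $\omega$. Let $M$ be a large square. Give each vertex and each edge its own block of $M$ coordinates. For a block $b$, let $Z_b=M^{-1/2}\sum_{l\in b}\chi_l$, and put
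$$f=\sum_{ij\in\mathcal E}Z_iZ_jZ_{ij},\qquad q=M.$$
Define
$$C_b=\prod_{l\in b}\cos\theta_l,\qquad S_b=M^{-1/2}\sum_{l\in b}\sin\theta_l\prod_{l'\in b\setminus\{l\}}\cos\theta_{l'} .$$
By (5.1), we have $|C_b|,|S_b|\le1$ and
$$|\hat f(w)|=\Big|\sum_{ij\in\mathcal E}S_iS_jS_{ij}\prod_{b\ne i,j,ij}C_b\Big|.$$

Let $z_b=(\sum_{l\in b}\sin^2\theta_l)^{1/2}$. Using $|\cos\theta|\le e^{-\sin^2\theta/2}$ and $e^{y/2}\le1+y$ on $[0,1]$, we get $|C_b|\le e^{-z_b^2/2}$ and
$$|S_b|\le e^{-z_b^2/2}M^{-1/2}\sum_{l\in b}\big(|\sin\theta_l|+|\sin\theta_l|^3\big)\le z_be^{-z_b^2/2}+M^{-1/2}.$$
Therefore $|\hat f(w)|\le\Gamma(z)+3n^2M^{-1/2}$, where $\Gamma(z)=e^{-|z|^2/2}\sum_{ij\in\mathcal E}z_iz_jz_{ij}$.

The Motzkin–Straus theorem [28] states that the maximum of $\sum_{ij\in\mathcal E}p_ip_j$ over probability vectors is $(1-1/\omega)/2$. Maximizing $\Gamma$ first over the edge variables and then over the vertex variables gives
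$$\max\Gamma=e^{-3/2}\sqrt{2(1-1/\omega)},$$
attained at a point $z^*$ with $0\le z_b^*\le\sqrt2$.

Conversely, choose admissible angles $\theta_l=z_b^*/\sqrt M+O(1/M)$ for $l\in b$. Then $C_b$ and $S_b$ are within $O(M^{-1/2})$ of $e^{-z_b^{*2}/2}$ and $z_b^*e^{-z_b^{*2}/2}$, respectively. Hence $\max|\hat f|=\max\Gamma+O(n^4M^{-1/2})$.

Different clique numbers give values of $\max\Gamma$ that are $\Omega(n^{-2})$ apart. Take $M$ to be a sufficiently large multiple of $n^{12}$, and divide $f$ by the bound $n^2M^{3/2}$ for $\|f\|_\infty$. Evaluating $\hat f$ at a frequency that is optimal to inverse-polynomial accuracy then determines $\omega$. ∎

## 6 Conclusion

For each fixed $q$, we found the dominant frequency and a near-best $\ell_1$-constrained approximation of a bounded function from noisy samples on $1/q$ of the period in each coordinate. The runtime is nearly linear in $d\log N$ and polynomial in $1/\epsilon$. This is possible because the spectrum has only polynomially many peaks, even when it has quasi-polynomially many large values.

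The polynomial in $1/\epsilon$ has high degree, and we make no claim of practical speed. Arbitrary real frequencies are not covered. Theorem 4 rules out the same additive guarantee with polynomial dependence on $q$, unless $\mathrm{NP}\subset\mathrm{BPP}$. We do not know whether one can find, in polynomial time, a real frequency whose Fourier value is at least a fixed power of the largest one.

## References

[1] H. Hassanieh, P. Indyk, D. Katabi, E. Price. Nearly optimal sparse Fourier transform. STOC, 2012.

[2] A. Christlieb, D. Lawlor, Y. Wang. A multiscale sub-linear time Fourier algorithm for noisy data. *Appl. Comput. Harmon. Anal.* 40, 2016.

[3] B. Choi, A. Christlieb, Y. Wang. Multiscale high-dimensional sparse Fourier algorithms for noisy data. arXiv:1907.03692.

[4] D. Potts, T. Volkmer. Sparse high-dimensional FFT based on rank-1 lattice sampling. *Appl. Comput. Harmon. Anal.* 41, 2016.

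[5] C. Gross, M. Iwen, L. Kämmerer, T. Volkmer. Sparse Fourier transforms on rank-1 lattices for the rapid and low-memory approximation of functions of many variables. arXiv:2012.09889.

[6] B. Choi, M. Iwen, F. Krahmer. Sparse harmonic transforms: a new class of sublinear-time algorithms for learning functions of many variables. arXiv:1808.04932.

[7] M. Cheraghchi, J. Lyu. A nonadaptive sparse Fourier transform in every dimension. arXiv:2611.25334.

[8] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.

[9] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.* 22, 1993.

[10] X. Chen, D. Kane, E. Price, Z. Song. Fourier-sparse interpolation without a frequency gap. arXiv:1609.01361.

[11] D. Cai, X. Chen, X. Shao, Y. Wang. Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977.

[12] Y. Gao, Z. Song, B. Sun, O. Weinstein, R. Zhang. Improved reconstruction for Fourier-sparse signals. arXiv:2205.00658.

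[13] Y. Jin, D. Liu, Z. Song. Super-resolution and robust sparse continuous Fourier transform in any constant dimension. SODA, 2023.

[14] Q. Huang, S. Kakade. Super-resolution off the grid. NeurIPS, 2015.

[15] A. Kalavasis, P. Kothari, S. Li, M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157.

[16] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. arXiv:2411.04283.

[17] S. Grewal, V. Iyer, W. Kretschmer, D. Liang. Agnostic tomography of stabilizer product states. Preprint, 2024.

[18] S. Chen, W. Gong, Q. Ye, Z. Zhang. Stabilizer bootstrapping: a recipe for efficient agnostic tomography and magic estimation. STOC, 2025.

[19] Z. Bao, J. Helsen, T. Nguyen. Fully tolerant product state testing and closest product state learning. arXiv:2610.01979.

[20] A. Cassandra, M. Littman, N. Zhang. Incremental pruning: a simple, fast, exact method for partially observable Markov decision processes. UAI, 1997.

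[21] F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A* 43, 1986.

[22] E. Friedgut, J. Kahn. On the number of copies of one hypergraph in another. *Israel J. Math.* 105, 1998.

[23] Y. Mansour. Randomized interpolation and approximation of sparse polynomials. *SIAM J. Comput.* 24, 1995.

[24] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[25] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.

[26] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.

[27] Yu. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.

[28] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.
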